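# How far is the nearest ε-admissible model? The exact prediction cost of non-penalized variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-admissible subsets (EAS) method of Williams and Hannig discards a regression fit whenever a fit with fewer covariates lies close to it. The smaller fit may be discarded in turn, so we ask whether anything close to a redundant true mean survives. In general nothing does, and we determine the price. When closeness is measured in the prediction norm, every design-independent tolerance either overfits pure noise or, on some design, selects models with squared bias of order $s^3\log p$ for an $s$-sparse mean. A simple tolerance attains this order on all designs, whereas the minimax order is $s\log p$. If a fit with $k$ covariates is compared with fits having about $k^\theta/2$ fewer, the exact order becomes $s^{3-2\theta}\log p$. No choice of thresholds for comparisons with all smaller fits gives both minimax prediction and consistent selection. Both are recovered, still without a penalty, by allowing only surviving fits to discard others.

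## 1. Introduction

In decision theory one may restrict attention to admissible rules when they form a complete class, meaning that every discarded rule is dominated by a retained one (Wald, 1950). Williams and Hannig (2019) base variable selection on a similar restriction. They call a fit ε-admissible if no fit with fewer covariates reproduces it to precision ε, and they place a generalized fiducial distribution on the admissible fits. No penalty or prior on model size is added.

Their motivation is the collinear setting, in which the data generating model is itself redundant and should be replaced by a smaller one that predicts about as well. Their consistency theorem, however, assumes that the true model is admissible. So do the extensions to vector autoregression by Williams, Xie and Hannig (2023) and to multivariate responses by Koner and Williams (2023). The motivating case therefore rests on a question that appears not to have been asked: *do the ε-admissible fits form a complete class?*

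The difficulty is that being indistinguishable is not transitive (Luce, 1956). For a simple example, take orthonormal covariates, call two fits indistinguishable if their distance is less than $\tau$, and let
$$\mu=\tfrac{\tau}{2}\big(x^{(1)}+\cdots+x^{(s)}\big).$$
Each partial sum is discarded in favor of the preceding one, and the nearest admissible fit is at distance $\tau\sqrt s/2$. Here the successive errors are orthogonal. We construct a design with at most $s^3$ columns on which they all point the same way, and on which no other subset supplies a nearby admissible fit. The distance is then of order $s\tau$. We also show that $\tau^2$ must be of order at least $s\log p$ to prevent overfitting. Together these facts give a loss of order $s^3\log p$, and we prove a matching upper bound.

For comparison, penalized least squares has loss of order $s\log p$ on every design (Birgé and Massart, 2001; Baraud, Giraud and Huet, 2009). So do exponential weights and posteriors with suitable complexity priors (Arias-Castro and Lounici, 2014; Gao, van der Vaart and Zhou, 2020). This order is minimax in the range we consider (Raskutti, Wainwright and Yu, 2011). The earlier fiducial method of Lai, Hannig and Lee (2015) is penalized. The nonlocal priors of Johnson and Rossell (2012) are closer in spirit to EAS, since they remove mass near smaller models.

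Our last result shows that the gap can be closed without a penalty. We replace the set of undominated fits by a *stable set* in the sense of von Neumann and Morgenstern (1944). It is complete for the same reason that a maximal packing is a covering. Its fiducial distribution has the oracle inequality of the penalized methods on every design. It also selects the true model under a margin condition of the kind used for best subset selection (Shen, Pan and Zhu, 2012; Guo, Zhu and Fan, 2020).

Section 2 defines the admissibility rules. Section 3 discusses the conditions and states the results, and Section 4 works out the orthonormal case. All proofs are in the appendix.

## 2. Methodology

Let $X$ be a fixed $n\times p$ matrix and let
$$Y=\mu+\sigma U,\qquad U\sim \mathrm N_n(0,I_n),$$
with $\mu\in\mathbb R^n$ and $\sigma>0$ unknown. Fix a maximal model size $1\le K\le p$ with $K<n$. The candidate class $\mathcal M$ consists of all $M\subset\{1,\dots,p\}$ such that $|M|\le K$ and $X_M$ has full column rank. It includes the empty set.

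Write $V_M$ for the column space of $X_M$ and $H_M$ for the projection onto it, and put
$$\mathrm{RSS}_M=\|y-H_My\|^2,\qquad \hat\sigma_M^2=\frac{\mathrm{RSS}_M}{n-|M|},\qquad \Delta_M=\|\mu-H_M\mu\|^2 .$$
The set of $k$-sparse means is $\Sigma_k=\{Xb:\|b\|_0\le k\}$. A *fit* is a pair $(M,\nu)$ with $M\in\mathcal M$ and $\nu=X_M\beta_M\in V_M$.

Let $h(M,\nu)\in\{0,1\}$ indicate which fits are admissible. After the scale parameter is integrated out, the fiducial distribution of Williams and Hannig is
$$r(M,d\nu\mid y)\propto \mathrm{RSS}_M^{1/2}\,\|y-\nu\|^{-n}\,h(M,\nu)\,d\nu, \tag{1}$$
where $d\nu$ is Lebesgue measure on $V_M$, or the unit mass at $0$ if $M=\emptyset$. With $k=|M|$, its marginal is their formula
$$r(M\mid y)\propto \pi^{k/2}\,\Gamma\Big(\frac{n-k}{2}\Big)\,\mathrm{RSS}_M^{-(n-k-1)/2}\;\mathrm E_M(h). \tag{2}$$
Here $\mathrm E_M(h)$ is the expectation of $h(M,H_My+\xi Z)$, where $Z$ is standard normal on $V_M$ and $\xi^2=\mathrm{RSS}_M/\chi^2_{n-k}$ is independent of $Z$.

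The original rule, with a tolerance of the recommended form, is
$$h(M,\nu)=\mathrm I\Big\{\tfrac12\min_{w\in\Sigma_{k-1}}\|X'(\nu-w)\|^2\ge \Lambda_M\hat\sigma_M^2\,\phi_k\Big\}, \tag{3}$$
where $\Lambda_M=\mathrm{tr}(X'H_MX)$ and $\phi_k\ge0$ does not depend on $X$ or $y$. Proposition 3.4 shows that the factor $X'$ already makes the worst-case prediction loss infinite. We therefore work mainly with the prediction norm, as Koner and Williams (2023) do.

**Definition 2.1.** Given finite thresholds $t_{j,k}\ge0$ that do not depend on $X$ or $y$, the *pairwise rule* is
$$h(M,\nu)=\mathrm I\big\{\mathrm{dist}(\nu,\Sigma_j)\ge\hat\sigma_M\,t_{j,|M|}\ \text{ for all } j<|M|\big\}.$$
For $\theta\in[0,1]$, the *$\theta$-rule* with tolerances $t_1,\dots,t_K$ is the pairwise rule whose only requirement on a fit of size $k\ge1$ is
$$\mathrm{dist}\big(\nu,\Sigma_{k-\lceil k^\theta/2\rceil}\big)\ge\hat\sigma_M\,t_k .$$

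The $0$-rule is the EAS rule in the prediction norm. It equals (3), with $t_k^2=2k\phi_k$, when $XX'$ is a multiple of $I_n$. With $t_k^2=2\varepsilon(n-k)$ it is the rule of Koner and Williams for a univariate response. The $1$-rule compares a fit with fits of at most half its size.

Under a pairwise rule, a fit can be discarded by a competitor that is itself discarded. The next definition prevents this. It is recursive in $|M|$.

**Definition 2.2.** Fix $\lambda>0$. A fit $(M,\nu)$ is *stable* if
$$\|\nu-w\|^2\ge\hat\sigma_M^2\,\lambda\,(|M|-|N|)$$
for every anchor $(N,w)$ with $|N|<|M|$. A fit $(N,w)$ is an *anchor* if $(N,w')$ is stable for all $w'\in V_N$ with $\|w'-w\|\le\hat\sigma_N$. The *stable rule* takes $h$ to be the indicator of stability.

Anchors ensure that a fit is discarded only in favor of a stable set of appreciable volume. If $(M,\nu)$ is not an anchor, then some point within $\hat\sigma_M$ of $\nu$ is discarded by a smaller anchor. This gives the following complete class property.
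$$\text{Every fit }(M,\nu)\text{ has an anchor }(N,w)\text{ with }|N|\le|M|\text{ and }\|\nu-w\|\le\hat\sigma_M\big(1+\sqrt{\lambda|M|}\big). \tag{4}$$
As in (3), the data enter the rule only through the scale estimates.

### 2.1. Remarks on computation

Evaluating a $\theta$-rule requires the same kind of $L_0$-constrained least squares problem as the EAS rule, with a different cardinality bound. The pseudo-marginal sampler of Williams and Hannig therefore carries over. We do not have an efficient algorithm for the stable rule. Its role is to show what a non-penalized method can achieve statistically.

## 3. Theoretical results

All results are non-asymptotic, except for the limit in Proposition 3.4. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A$ is a sufficiently large absolute constant. We write $P_y$ for probability under the sampling distribution of $Y$.

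### 3.1. Discussion of the conditions

The upper bounds use the following condition, which places no restriction on $X$.

**Condition 3.1.** $p\ge3$, $\ \lambda\ge A\log p$, $\ K\lambda\le n$, and $p^{-1}\le\sigma\le p$.

Model sizes of order $n/\log p$ are allowed. The range for $\sigma$ appears because (1) is not scale invariant: multiplying $y$ by $a$ multiplies the relative weight of $M$ by $a^{|M|}$.

The lower bounds use the following range of dimensions.

**Condition 3.2.** $\sigma=1$, $\ AK\log p\le n$, and $s_0\le s\le\min\{K,p^{1/3}\}$.

Here $s_0$ is sufficiently large. It depends only on $\theta$ in Theorem 3.7 and is absolute elsewhere. The bound $s^3\le p$ leaves room for the design of Theorem 3.5.

The last condition is needed only for exact selection.

**Condition 3.3.** $\mu\in V_{M_o}$ for some $M_o\in\mathcal M$, and $\Delta_M\ge64\sigma^2\lambda\,|M_o\setminus M|$ for all $M\in\mathcal M$ with $|M|\le2|M_o|$.

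With $\lambda=A\log p$, each omitted true covariate must cost order $\sigma^2\log p$. This order is necessary already for orthonormal designs.

### 3.2. Main results

We first dispose of the norm used in (3).

**Proposition 3.4.** *Suppose that $\phi_k>0$ in (3) for some $2\le k\le K$. For every $R>0$ there are a mean $\mu$ and a sequence of $n\times p$ designs with unit columns, each having $\mu\in\Sigma_k$, along which $r(\Delta_M\ge R^2/2\mid Y)\to1$ almost surely.*

The next theorem is deterministic and answers the question in the introduction.

**Theorem 3.5.** *Let $q\ge1$ be an integer, let $R\ge3q$, and put $k_0=12q+1$. There are a matrix with $16q+3$ rows and at most $(8q+1)^3$ unit columns, and a vector $\mu\in\Sigma_{k_0+q}$, with the following properties.*

*(i) $\mathrm{dist}(\mu,\Sigma_{k_0-1})>R$, $\ \mathrm{dist}(\mu,\Sigma_{k_0})\le q$, and $\mathrm{dist}(\mu,\Sigma_{k_0+j})\ge q-j-1$ for all $j\ge0$.*

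*(ii) If $\nu\in\Sigma_k$, $\|\nu-\mu\|\le3q$ and $1\le i\le k-k_0$, then $\mathrm{dist}(\nu,\Sigma_{k-i})<2i$.*

Take $i=1$ and precision $2$. Every admissible fit within $3q$ of $\mu$ then has size $k_0$, so it is at distance at least $q-1$ from the $(13q+1)$-sparse vector $\mu$. Conversely, at precision $\tau$, at most $s$ replacements lead from any $s$-sparse vector to an admissible one. Thus the worst-case distance to the admissible class has order $s\tau$.

The next two theorems give the statistical cost.

**Theorem 3.6.** *Assume Condition 3.1, let $\theta\in[0,1]$, and use the $\theta$-rule with $t_k^2=\lambda k$. Let $X$, $\mu\in\mathbb R^n$ and $1\le s\le K$ be arbitrary, subject to*
$$\rho^2:=\sigma^{-2}\mathrm{dist}(\mu,\Sigma_s)^2+\lambda s^{3-2\theta}\le cn .$$
*Then, with $P_y$-probability at least $1-3/p$,*
$$r\big(\sigma^{-2}\|\nu-\mu\|^2+\lambda|M|>C\rho^2\ \big|\ Y\big)\le e^{-\rho^2}. \tag{5}$$
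*If $\mu=0$, then $r(\emptyset\mid Y)\ge1-1/p$ with $P_y$-probability at least $1-3/p$.*

**Theorem 3.7.** *Let $\theta\in[0,1)$ and assume Condition 3.2. For any tolerances $t_1,\dots,t_K$, the $\theta$-rule has at least one of the following properties.*

*(a) There is an $n\times p$ design such that, when $\mu=0$, with $P_y$-probability at least $1-Ce^{-cs}$,*
$$r\big(|M|>s/4\ \text{ and }\ \|\nu\|^2\ge cs\ \big|\ Y\big)\ge1-2e^{-s/2}.$$

*(b) There are an $n\times p$ design and $\mu\in\Sigma_s$ such that, with $P_y$-probability at least $1-Ce^{-cs}$,*
$$r\big(\Delta_M\ge c\,s^{3-2\theta}\log p\ \big|\ Y\big)\ge1-e^{-s},$$
*and every maximizer of $r(M\mid Y)$ satisfies the same bound on $\Delta_M$.*

Property (b) concerns the selected subsets, so refitting their coefficients does not help. The tolerances of Theorem 3.6 with $\lambda=A\log p$ avoid (a) and attain the order in (b). Hence $s^3\log p$ is the exact worst-case order for the best-tuned EAS rule. In the range of Condition 3.2, a rule that avoids (a) can have $\|\nu-\mu\|^2/n\to0$ uniformly over designs and $s$-sparse means if and only if $s=o\big((n/\log p)^{1/3}\big)$.

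By Theorem 3.6, the $1$-rule attains the minimax order $s\log p$. The next theorem shows that any pairwise rule achieving this must give up consistent selection.

**Theorem 3.8.** *Assume Condition 3.2. Every pairwise rule has at least one of the following properties.*

*(a) There are an $n\times p$ design and a model $M_o$, whose columns are orthonormal and orthogonal to all other columns, such that*
$$P_y\big(r(M_o\mid Y)\le1/2\big)\ge1/2$$
*whenever the true coefficients on $M_o$ share a sufficiently large common value.*

*(b) Property (b) of Theorem 3.7 holds with $s^2\log p$ in place of $s^{3-2\theta}\log p$.*

The problems in (a) satisfy Condition 3.3. The stable rule therefore escapes both alternatives.

**Theorem 3.9.** *Assume Condition 3.1 and use the stable rule.*

*(i) For all $X$, $\mu\in\mathbb R^n$ and $1\le s\le K$ with $\rho^2:=\sigma^{-2}\mathrm{dist}(\mu,\Sigma_s)^2+\lambda s\le cn$, inequality (5) holds with $P_y$-probability at least $1-3/p$.*

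*(ii) Under Condition 3.3, $r(M_o\mid Y)\ge1-1/p$ with $P_y$-probability at least $1-7/p$.*

## 4. A worked example

Part of the cost appears without any collinearity. Let $X$ have orthonormal columns, assume Condition 3.1, and let $\mu$ have $s\le K$ nonzero coefficients, all equal to $b=\sigma\sqrt{\lambda s/32}$. Use the $0$-rule with $t_k^2=\lambda k$.

With probability at least $1-3/p$, every $\hat\sigma_M$ is at least $\sigma/2$; see (10) below. An admissible fit of size greater than $s/2$ then has all its nonzero coefficients at least $2b$ in magnitude. Any other fit omits at least half of the true covariates. Every admissible fit therefore has loss at least $sb^2/2=\sigma^2\lambda s^2/64$. The stable rule has loss $O(\sigma^2\lambda s)$ when $\lambda s\le cn$.

On the same design, Conditions 3.1 and 3.4 of Williams and Hannig (2019) require squared coefficients of order at least $\sigma^2s(n^\alpha+s\log p)$, where $n^\alpha$ is their maximal model size. Their Condition 3.2 limits $s$ to a power of $\log n$. Theorem 3.9 requires squared coefficients of order $\sigma^2\log p$ and allows $s$ of order $n/\log p$.

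## 5. Concluding remarks

Discarding a redundant fit is harmless only if its replacement is retained. The EAS rule does not ensure this, and in the worst case it loses a factor of order $s^2$ in prediction. Comparing with models of half the size removes that factor. Comparing only with anchors removes it and also preserves exact selection.

Our lower bounds are worst-case statements. Their designs contain repeated or nearly dependent columns, and the mean in Theorem 3.5 is large, so they do not contradict the favorable simulations reported for EAS. They also do not cover tolerances tailored to the design or chosen by cross-validation. It remains open whether such tuning can remove the cubic cost, and whether a rule with both properties of Theorem 3.9 can be evaluated as cheaply as the original one.

## Appendix A. Proofs

Write $L=\log p$. We use Gaussian concentration (Boucheron, Lugosi and Massart, 2013): a 1-Lipschitz function of a standard normal vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$. For a projection $P$ of rank at most $j$, this and the usual chi-square bound give
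$$P_y\big(\|PU\|>\sqrt j+x\big)\le e^{-x^2/2},\qquad \Pr\big(\chi_j^2\notin[0.9j,1.1j]\big)\le2e^{-cj}. \tag{6}$$
Since $\log z-1/z\le(\log\Gamma)'(z)\le\log z$,
$$x^{-u}\le\Gamma(x-u)/\Gamma(x)\le(2e/x)^u\qquad(x\ge2,\ 0\le u\le x/2). \tag{7}$$
Finally, let $V$ be a subspace of dimension $k\le n/8$, with $n\ge16$, and let $z\in\mathbb R^n$, $G>0$ and $x_0\ge0$. Then
$$\int_{\nu\in V,\ \|\nu-z\|\ge x_0}\Big(1+\frac{\|\nu-z\|^2}{G}\Big)^{-n/4}d\nu\le\Big(1+\frac{x_0^2}{G}\Big)^{-n/8}\Big(\frac{CG}{n}\Big)^{k/2}. \tag{8}$$
To see this, split the integrand into two equal factors and bound one by its value at $x_0$. The integral of the other is at most $(\pi G)^{k/2}\Gamma(n/8-k/2)/\Gamma(n/8)$, to which (7) applies.

**Proof of Proposition 3.4.** Let $e_1,e_2,\dots$ be the coordinate vectors. For $0<\omega<\pi/4$, take the $k$ columns
$$x_\pm=e_1\cos\omega\pm e_2\sin\omega,\quad e_3,\dots,e_k,$$
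and repeat them to obtain $p$ columns. Put $\mu=R(e_2+\dots+e_k)$. Every model of size less than $k$ has $\Delta_M\ge R^2/2$.

For a model of size $k$ we have $\Lambda_M=p$, and neither $V_M$ nor $\hat\sigma_M$ depends on $\omega$. Fix $\nu\in V_M$ and let $w=(\nu_1/\cos\omega)x_++\sum_{i\ge3}\nu_ie_i\in\Sigma_{k-1}$. Then
$$\|X'(\nu-w)\|^2\le p(\nu_2-\nu_1\tan\omega)^2\sin^2\omega\to0\qquad(\omega\to0).$$
By dominated convergence, the unnormalized mass (1) of each such model tends to zero. The mass of the empty model is positive and does not depend on $\omega$. ∎

**Proof of Theorem 3.5.** The design has two kinds of columns. The first kind allows a fit to move in all directions but one without using more covariates. The second kind allows movement in the remaining direction, at a cost of one covariate per unit of distance.

*Step 1: generic blocks.* Put $m=4q$ and $d=2m+1$, so that $k_0=d+m$. Let $e_0,e_1,\dots,e_d,u_1,\dots,u_d$ be an orthonormal basis of $\mathbb R^{16q+3}$. Put $F=\mathrm{span}(u_1,\dots,u_d)$ and $f=\sum_iu_i$.

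For each integer $j$ with $|j|\le m$, form a block $B_j$ of $m+|j|$ vectors in $F$ with sum $f$. All but the last vector of each block are drawn independently from the standard normal law on $F$. Any proper subfamily of a block then has a joint density.

Let $I\subset\{1,\dots,d\}$ and let $T$ be a set of block vectors, with $|I|+|T|\le2m$. Two blocks have at least $2m+1$ vectors in total, so $T$ contains at most one whole block. Almost surely, the following hold for all such $I$ and $T$.

- (G1) If $T$ contains no whole block, then $\{f\}\cup\{u_i:i\in I\}\cup T$ is linearly independent.
- (G2) If $T$ contains a whole block, then $\{u_i:i\in I\}\cup T$ is linearly independent.

For (G1), the nonrandom vectors are independent because $|I|<d$, the vectors of $T$ have a joint density, and there are at most $d$ vectors in all. For (G2), replace one vector of the whole block by $f$. This preserves the span and the number of vectors, and (G1) applies. Fix blocks with these properties.

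*Step 2: the design.* For small $\eta>0$, take the columns
$$e_i+\eta a\,u_i\quad\big(1\le i\le d,\ \ a\in d^{-1/2}\mathbb Z\cap[-4q,4q]\big),$$
$$b+\frac{\eta j}{m+|j|}\,e_0\quad\big(b\in B_j,\ \ |j|\le m\big).$$
There are at most $d(8q\sqrt d+1)+2md\le d^3$ of them, and normalizing them does not change any $\Sigma_k$. The columns from $B_j$ sum to $f+\eta je_0$. Put
$$\mu_0=\eta^{-1}(e_1+\dots+e_d+f),\qquad \mu=\mu_0+qe_0 .$$
Every $\nu$ with $\|\nu-\mu\|\le R$ can be written as
$$\nu=\mu_0+\sum_{i=1}^dx_ie_i+\sum_{i=1}^dz_iu_i+He_0,$$
where $|x_i|$, $|z_i|$ and $|H-q|$ are at most $\|\nu-\mu\|$. Below, $O(\cdot)$ refers to $\eta\to0$. It is uniform over these $\nu$ and over the finitely many sets of columns.

*Step 3: a lower bound on sparsity.* We claim that, for small $\eta$,
$$\nu\in\Sigma_k,\ \ \|\nu-\mu\|\le R\quad\Longrightarrow\quad k\ge k_0+\min\{|H|-\tfrac18,\ m\}. \tag{9}$$
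We may assume $k<k_0+m$. Represent $\nu$ by at most $k$ columns. Its $e_i$-coordinate $\eta^{-1}+x_i$ is nonzero, so for each $i$ at least one column of the form $e_i+\eta au_i$ is used. Let $I$ be the set of $i$ for which two or more are used, and let $T$ be the set of block vectors used. Then $d+|I|+|T|\le k$, so $|I|+|T|<2m$.

For $i\notin I$, the single column has coefficient $\eta^{-1}+x_i$ and contributes $O(1)$ in the direction $u_i$. Projecting the representation onto $F$ therefore gives
$$\eta^{-1}f+O(1)=\sum_{i\in I}\gamma_iu_i+\sum_{b\in T}\beta_b\,b,$$
where $\beta_b$ is the coefficient of the column built from $b$. For small $\eta$, (G1) forces $T$ to contain a whole block $B_j$. Subtract $\eta^{-1}f=\eta^{-1}\sum_{b\in B_j}b$ from both sides. By (G2),
$$\beta_b=\eta^{-1}\mathrm I\{b\in B_j\}+O(1).$$
The $e_0$-coordinate of the representation now gives $H=j+O(\eta)$. Since $k\ge d+|B_j|=k_0+|j|$, claim (9) follows.

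In particular, no point of $\Sigma_{k_0-1}$ is within $R$ of $\mu$. For $0\le j<m$, every point of $\Sigma_{k_0+j}$ within $R$ of $\mu$ has $|H|\le j+1/8$. This proves the first and third assertions of (i), the third being trivial for $j\ge m$.

*Step 4: approximation.* Let $\|\nu-\mu\|\le3q$, so that $|H|\le m$. Let $a_i$ be a grid value nearest to $z_i$. For an integer $l$ with $|l|\le m$, put
$$v_l=\sum_{i=1}^d(\eta^{-1}+x_i)(e_i+\eta a_iu_i)+\eta^{-1}(f+\eta le_0)\in\Sigma_{k_0+|l|}.$$
Then
$$\|\nu-v_l\|\le|H-l|+\tfrac12+O(\eta)\le|H-l|+\tfrac34 .$$
For $\nu=\mu$ we have $v_q=\mu$ and $v_0=\mu_0$. This shows $\mu\in\Sigma_{k_0+q}$ and completes (i).

For (ii), put $j=k-i-k_0\ge0$. By (9), $|H|\le j+i+1/8$. Let $l$ be the integer nearest to $H$ subject to $|l|\le\min\{j,m\}$. Then $v_l\in\Sigma_{k-i}$ and $|H-l|\le i+1/8$. Hence $\|\nu-v_l\|\le i+7/8<2i$. ∎

The upper bounds rest on two lemmas, for which we assume Condition 3.1. Divide $Y$, $\mu$ and $\nu$ by $\sigma$. The rules are unchanged, the noise variance becomes one, and (1) acquires the factor $\sigma^{|M|}$. With $S=\|U\|^2$, the fiducial density is proportional to $h\psi$, where
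$$\psi(M,\nu)=\sigma^{|M|}\,(\mathrm{RSS}_M/S)^{1/2}\,(\|y-\nu\|^2/S)^{-n/2}.$$

Let $P_M$ project onto $V_M+\mathbb R\mu$. Let $\Omega$ be the event that $0.9n\le S\le1.1n$ and $\|P_MU\|^2\le9(|M|+1)L$ for all $M\in\mathcal M$. By (6),
$$P_y(\Omega^c)\le2e^{-cn}+\sum_{k\ge0}p^kp^{-2(k+1)}\le3/p .$$
Since $S-\|P_MU\|^2\le\mathrm{RSS}_M\le(\sqrt S+\sqrt{\Delta_M})^2$, on $\Omega$ we have
$$\mathrm{RSS}_M\ge0.8n,\qquad\hat\sigma_M\ge\tfrac12,\qquad\text{and}\quad\hat\sigma_M\le2\ \text{ if }\ \Delta_M\le n/4. \tag{10}$$
Writing $\delta=\|\nu-\mu\|$, every fit also satisfies
$$\big|\,\|y-\nu\|^2-S-\delta^2\big|\le6\delta\sqrt{(|M|+1)L}. \tag{11}$$

**Lemma A.1.** *On $\Omega$, for $0\le k\le K$ and $0\le R\le\sqrt{3n}$, the fits with $|M|=k$, $\delta\ge R$ and $\lambda(k+1)\le10\delta^2$ have total $\psi$-mass at most $p^{-2k}e^{-R^2/96}$.*

**Proof.** For these fits, (11) gives $\|y-\nu\|^2\ge S+\delta^2/2$, because $A$ is large. As $\mathrm{RSS}_M\le\|y-\nu\|^2$, it follows that $\psi\le p^k(1+\delta^2/(3n))^{-n/4}$.

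Apply (8) with $G=3n$ and $x_0^2=\max\{R^2,\lambda k/10\}\le3n$, and use $\log(1+x)\ge x/2$ on $[0,1]$. Summing over at most $p^k$ models bounds the mass by
$$(Cp^2)^ke^{-x_0^2/48}\le(Cp^2)^ke^{-\lambda k/960}e^{-R^2/96}\le p^{-2k}e^{-R^2/96}.\qquad∎$$

**Lemma A.2.** *Suppose that $\Omega$ occurs, that $\lambda\le D^2\le n/600$, and that the following hold.*

*(i) There is a fit $(N,w)$ with $\|w-\mu\|\le D$ and $\lambda|N|\le D^2$ such that the ball of radius $1/2$ about $w$ in $V_N$ is admissible.*

*(ii) Every admissible fit satisfies $\sqrt{\lambda|M|}\le2\delta+4D$.*

*Then $r(\delta^2+\lambda|M|>CD^2\mid y)\le e^{-D^2}$.*

**Proof.** Put $j=|N|$. On the ball in (i) we have $\delta\le2D$ and $(j+1)L\le2D^2$. So (11) gives $\|y-\nu\|^2\le S+21D^2$, and hence $\psi\ge\frac12p^{-j}e^{-12D^2}$. The ball has measure at least $p^{-j/2}$, since for $j\ge1$ it contains a cube of side $j^{-1/2}$. Its $\psi$-mass is therefore at least $e^{-14D^2}$.

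By (ii), an admissible fit with $\delta>40D$ has $\lambda(|M|+1)\le10\delta^2$. By Lemma A.1, these fits have total mass at most $2e^{-16D^2}$. Thus $r(\delta>40D\mid y)\le e^{-D^2}$. The remaining admissible fits have $\sqrt{\lambda|M|}\le84D$ by (ii). ∎

**Proof of Theorem 3.6.** Work on $\Omega$. Let $w_0$ be a point of $\Sigma_s$ nearest to $\mu$. Given $w_i$, let $s_i$ be the least $k$ with $w_i\in\Sigma_k$. Stop if $s_i=0$ or if
$$\mathrm{dist}\big(w_i,\Sigma_{s_i-\lceil s_i^\theta/2\rceil}\big)\ge3\sqrt{\lambda s_i}.$$
Otherwise let $w_{i+1}$ be a nearest point of that set.

For $x\ge1$, at most $1+2(x/2)^{1-\theta}\le3x^{1-\theta}$ of the $s_i$ lie in $(x/2,x]$. Summing over $x=s,s/2,s/4,\dots$ gives $\sum_i\sqrt{s_i}\le11s^{3/2-\theta}$. The last point $w$ therefore satisfies $\|w-\mu\|\le D:=34\rho$.

Let $N$ be a smallest model with $w\in V_N$. By (10), $\hat\sigma_N\le2$. The stopping condition then makes the ball of radius $1/2$ about $w$ in $V_N$ admissible, which is (i) of Lemma A.2.

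Now let $(M,\nu)$ be admissible, with $k=|M|$. If $k<2s$, then $\sqrt{\lambda k}\le D$. If $k\ge2s$, then $k-\lceil k^\theta/2\rceil\ge s$, so $w_0$ is one of its competitors and
$$\tfrac12\sqrt{\lambda k}\le\|\nu-w_0\|\le\delta+D.$$
This is (ii), and (5) follows.

If $\mu=0$, an admissible fit of size $k\ge1$ has $\delta\ge\frac12\sqrt{\lambda k}$, so $\lambda(k+1)\le8\delta^2$. By Lemma A.1 with $R=0$, these fits have mass at most $\sum_{k\ge1}p^{-2k}\le1/p$. The empty model has mass one. ∎

The next lemma turns Theorem 3.5 into a statement about the selected models.

**Lemma A.3.** *Assume Condition 3.2, and let $\tau>0$ and $1\le g\le s/28$. Consider a pairwise rule such that, for each integer $k\in[s/2,\min\{2s,K\}]$, there is an integer $1\le i\le g$ with $t_{k-i,k}\ge\tau$. Suppose that $B=(\tau s/g)^2$ satisfies $C_1sL\le B\le s^3L$, where $C_1$ is a large absolute constant. Then property (b) of Theorem 3.7 holds with $B$ in place of $s^{3-2\theta}L$.*

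**Proof.** Put
$$q=\lfloor(s-1)/13\rfloor\ge s/14,\qquad\gamma=\tau/(4g),\qquad\ell=\gamma q .$$
Then $g\le q/2$, $\ s/2\le k_0<k_0+q\le s$, and $16q+3\le2s$. Also $B/56^2\le\ell^2\le B$, so $\ell\ge40\sqrt s$.

Take the design of Theorem 3.5 with $R\ge3q$ so large that
$$\gamma R\ge2\ell+(2n+2\ell^2)^{1/2}\max_jt_{j,k_0}.$$
Add zero rows and repeat columns to make it $n\times p$. Let $\mu$ be $\gamma$ times the vector of that theorem. Since each $\Sigma_k$ is a cone, all distances in the theorem are multiplied by $\gamma$.

Let $P$ project onto the first $16q+3$ coordinates. By (6), with probability at least $1-Ce^{-cs}$,
$$\|PU\|\le3\sqrt s\qquad\text{and}\qquad G:=\|(I-P)U\|^2\in[n/2,2n].$$
On this event $\mathrm{RSS}_M\ge G$ and $\hat\sigma_M\ge1/2$ for all $M$. Moreover $\|y-\nu\|^2=G+x^2$, where $x=\|Py-\nu\|$ differs from $\|\nu-\mu\|$ by at most $3\sqrt s$.

*Nearby admissible fits use biased models.* Let $(M,\nu)$ be admissible with $\|\nu-\mu\|\le3\ell$, and put $k=|M|$. Then $k_0\le k\le\min\{2s,K\}$. Take $i$ as in the hypothesis. If $k-k_0\ge i$, Theorem 3.5(ii) gives
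$$\mathrm{dist}(\nu,\Sigma_{k-i})<2i\gamma\le\tau/2\le\hat\sigma_Mt_{k-i,k},$$
a contradiction. So $k-k_0\le g-1$, and Theorem 3.5(i) gives $\sqrt{\Delta_M}\ge\gamma(q-g)\ge\ell/2$.

*One model outweighs all distant fits.* By Theorem 3.5(i), there is a fit $(N,w)$ with $|N|=k_0$ and $\|w-\mu\|\le\ell$. The ball of radius $\sqrt s$ about $w$ in $V_N$ has volume at least one, and $x\le1.1\ell$ on it. Put $G_1=G+1.21\ell^2$. Since $\hat\sigma_N^2\le G_1$, the choice of $R$ makes this ball admissible. The unnormalized mass (1) of $N$ is thus at least $G^{1/2}G_1^{-n/2}$.

If $\|\nu-\mu\|>3\ell$, then $x\ge2\ell$ and $G+x^2\ge G_1+x^2/2$. The density (1) is then at most
$$G_1^{-(n-1)/2}\big(1+x^2/(2G_1)\big)^{-n/4}.$$
There are at most $2p^{2s}$ models, each of size at most $2s$, and $G_1/n\le2+2s^3\le4p$. By (8), the mass of all distant fits divided by the mass of $N$ is at most
$$(G_1/G)^{1/2}\,2p^{2s}(Cp)^s\,(1+2\ell^2/G_1)^{-n/8}\le p^{Cs}e^{-c\min\{\ell^2,n\}}\le e^{-s}.$$
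The last step holds because $C_1$ and $A$ are large.

Every admissible fit of a model with $\Delta_M<\ell^2/4$ is distant. Such models therefore have total probability at most $e^{-s}\,r(N\mid y)$, which proves both assertions. ∎

**Proof of Theorem 3.7.** Let $c_0\le1$ be a small absolute constant, chosen below. Suppose first that $t_k^2\ge c_0sL$ for all $k\in[s/2,\min\{2s,K\}]$. Apply Lemma A.3 with $\tau^2=c_0sL$, $g=2s^\theta$ and $i=\lceil k^\theta/2\rceil$. Then $B=c_0s^{3-2\theta}L/4$, and the hypotheses hold for $s\ge s_0$ because $\theta<1$. This gives (b).

Otherwise, some $k$ in this range has $t_k^2\le2c_0kL$. Take the $k$ columns
$$e_1,\dots,e_{k-1},\quad k^{-1/2}(e_1+\dots+e_k),$$
and repeat each $m$ or $m+1$ times to obtain $p$ columns, where $m=\lfloor p/k\rfloor\ge\sqrt p$. Any $k-1$ columns are all orthogonal to $e_k$, or all orthogonal to $e_k-e_i$ for some $i<k$. Hence
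$$\mathrm{dist}(xe_k,\Sigma_{k-1})\ge x/\sqrt2\qquad(x\ge0). \tag{12}$$

Let $\mu=0$, and let $P$ project onto the first $k$ coordinates. With probability at least $1-Ce^{-cs}$ we have $\|PU\|^2\le4k$ and $0.9n\le S\le1.1n$. On this event $\hat\sigma_M\le2$ and
$$S-4k\le\mathrm{RSS}_M\le\|y-\nu\|^2\le S+4k+2\|\nu\|^2 .$$
Using the explicit integral behind (2), together with (7), we obtain
$$e^{-C(k+\|\nu\|^2)}\le\psi(M,\nu)\le e^{Ck},\qquad\int_{V_M}\psi\,d\nu\le e^{Ck}. \tag{13}$$

There are at most $2^k(2m)^{k/2}$ models of size at most $k/2$, and at least $m^k$ models of size $k$. By (12), in each of the latter the ball of radius $\sqrt k$ about $\sqrt2(2t_k+\sqrt k)e_k$ is admissible. This ball has volume at least one. So (13) gives
$$r(|M|\le k/2\mid y)\le m^{-k/2}e^{C(k+t_k^2)}\le\exp\big(-kL/4+2Cc_0kL+Ck\big)\le e^{-k},$$
if $c_0$ is small and $p\ge s_0^3$ is large.

Now fix $M$ with $|M|>k/2$. Its admissible set is mapped into itself by dilation by any $\kappa\ge1$. Hence its volume within $\{\|\nu\|\le\sqrt k/\kappa\}$ is at most $\kappa^{-k/2}$ times its volume within $\{\|\nu\|\le\sqrt k\}$. By (13), the fiducial probability of $\|\nu\|\le\sqrt k/\kappa$ given $M$ is at most $\kappa^{-k/2}e^{Ck}$. This is at most $e^{-k}$ for a large absolute $\kappa$. Since $k\ge s/2$, (a) follows. ∎

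**Proof of Theorem 3.8.** If $t_{k-1,k}\ge\sqrt L/4$ for all $k\in[s/2,\min\{2s,K\}]$, then Lemma A.3 with $\tau=\sqrt L/4$ and $g=1$ gives (b).

Otherwise, fix $k$ in this range with $t:=t_{k-1,k}<\sqrt L/4$. Use the columns $e_1,\dots,e_{k-1}$ once each, and use $e_k$ for the remaining $p-k+1$ columns. Let $M_o=\{1,\dots,k-1\}$ and $\mu=R\sum_{i<k}e_i$. With probability at least $0.6$,
$$|U_k|\le1\qquad\text{and}\qquad G:=\sum_{i>k}U_i^2\in[n/2,2n].$$
Fix such a $U$.

Each of the $p-k+1$ models $M$ of size $k$ has $\mathrm{RSS}_M=G$ and $\hat\sigma_M\le2$. Let $v$ denote the first $k-1$ coordinates of $\nu-y$. For fixed $v$ and $\nu_k\in[2t,2t+1]$, the fit is admissible for large $R$. Indeed, its distance to $\Sigma_{k-1}$ is then $\nu_k$, and its distance to $\Sigma_{k-2}$ diverges.

We have $\int(a+\|v\|^2)^{-n/2}dv=J\,a^{-(n-k+1)/2}$ for a constant $J=J(n,k)$. Since $\mathrm{RSS}_{M_o}\ge G$, the mass (1) of $M_o$ is at most $JG^{-(n-k)/2}$. Fatou's lemma gives
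$$\liminf_{R\to\infty}\frac{r(M\mid y)}{r(M_o\mid y)}\ge\Big(1+\frac{(2t+2)^2}{G}\Big)^{-n/2}\ge e^{-(2t+2)^2}\ge e^{-8}p^{-1/2}.$$
The sum of these lower bounds over the $p-k+1$ models exceeds one, because $p\ge s_0^3$ is large. So, on an event of probability at least $0.6$, $r(M_o\mid y)\le1/2$ for all large $R$. This implies (a). ∎

**Proof of Theorem 3.9.** Rescale by $\sigma$ as before, and work on $\Omega$.

*Part (i).* Let $w_0\in\Sigma_s$ be nearest to $\mu$, and let $M_0$ be a smallest model containing it. By (10), $\hat\sigma_{M_0}\le2$. By (4), there is an anchor $(N,w)$ with $|N|\le s$ and $\|w-\mu\|\le D:=5\rho$. Since $\hat\sigma_N\ge1/2$, this gives (i) of Lemma A.2.

A stable fit with $|M|>|N|$ satisfies $\frac12\sqrt{\lambda(|M|-|N|)}\le\delta+D$. Hence every stable fit satisfies $\sqrt{\lambda|M|}\le2\delta+3D$, and Lemma A.2 applies.

*Part (ii).* Put $s=|M_o|$, $H_o=H_{M_o}$ and $\mathrm{RSS}_o=\mathrm{RSS}_{M_o}\in[0.8n,1.1n]$. For $M\ne M_o$ write
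$$a=|M_o\setminus M|,\qquad b=|M\setminus M_o|,\qquad j=a+b .$$
At most $p^j$ models have a given value of $j$, and $\lambda j\le2n$.

Let $H_+$ project onto $V_M+V_{M_o}$. The projections $H_+-H_M$ and $H_+-H_o$ have rank at most $j$. By (6), outside an event of probability $3/p$, both map $U$ to a vector of norm at most $3\sqrt{jL}$, simultaneously for all $M$. Since $H_+\mu=H_o\mu=\mu$, it follows that
$$\mathrm{RSS}_M-\mathrm{RSS}_o\ge\tfrac12\Delta_M-18jL,\qquad\|H_My-H_oy\|\le\sqrt{\Delta_M}+6\sqrt{jL}. \tag{14}$$

We next exhibit many anchors in $M_o$. For $N\in\mathcal M$ with $|N|<s$, let $v_N=(I-H_N)\mu/\sqrt{\Delta_N}$. Define the convex set
$$Q=\big\{v\in V_{M_o}:\ |\langle v,v_N\rangle|\le\tfrac14\sqrt{\Delta_N}\ \text{ for all such }N\big\}.$$
These $N$ have $a>b$, so $\Delta_N\ge32\lambda j$. A centered Gaussian vector in $V_{M_o}$ with covariance at most $16I$ therefore misses $Q$ with probability at most
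$$2\sum_{j\ge1}p^je^{-\lambda j/16}\le\frac1{4p}. \tag{15}$$
Assume from now on that $H_oU\in Q$. The events excluded so far have total probability at most $7/p$.

If $w'\in V_{M_o}$ is within $\hat\sigma_{M_o}\le2$ of $H_oy+Q\subset\mu+2Q$, then for every $N$ with $|N|<s$,
$$\mathrm{dist}(w',V_N)\ge\langle w',v_N\rangle\ge\tfrac12\sqrt{\Delta_N}-2\ge2\sqrt{\lambda(s-|N|)} .$$
So $(M_o,w')$ is stable, and every point of $H_oy+Q$ is an anchor.

By (6), whenever $\hat\sigma_M\le2$, the variable $\xi$ in (2) exceeds $4$ with probability at most $2e^{-cn}$. With (15), this gives $\mathrm E_{M_o}(h)\ge1/2$. By (2) and (7), including the factor $\sigma^{|M|-s}\le p^j$,
$$\frac{r(M\mid y)}{r(M_o\mid y)}\le p^{Cj}\Big(\frac{\mathrm{RSS}_o}{\mathrm{RSS}_M}\Big)^{(n-|M|-1)/2}\mathrm E_M(h). \tag{16}$$

*Case 1: $\Delta_M\ge\lambda j/100$.* By (14), $\mathrm{RSS}_M-\mathrm{RSS}_o\ge\lambda j/400$. As $\lambda j\le2n$, the right side of (16) is at most $p^{Cj}e^{-c\lambda j}$.

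*Case 2: $\Delta_M<\lambda j/100$.* If $b\le2a$, then $|M|\le2s$ and Condition 3.3 would give $\Delta_M\ge\lambda j$. Hence $b>2a$, so $|M|-s\ge j/3$. By (10), $\hat\sigma_M\le2$. By (14), the right side of (16) is at most $p^{Cj}\mathrm E_M(h)$, and $\|H_My-H_oy\|\le\sqrt{\lambda j}/8$.

A stable $\nu=H_My+\xi Z$ is at distance at least $\frac12\sqrt{\lambda j/3}\ge\sqrt{\lambda j}/4$ from the anchors $H_oy+Q$. It therefore satisfies
$$\mathrm{dist}(\xi Z,Q)\ge\sqrt{\lambda j}/8 . \tag{17}$$
Fix $\xi\le4$. By (15), $\xi H_oZ\in Q$ with probability at least $3/4$. The matrix $(I-H_o)H_M$ has rank at most $b$ and norm at most one. So, by Markov's inequality, $\|(I-H_o)Z\|\le2\sqrt j$ with probability at least $3/4$.

Thus $\mathrm{dist}(\xi Z,Q)$ is a 4-Lipschitz function of $Z$ with a median at most $8\sqrt j\le\sqrt{\lambda j}/16$. By Gaussian concentration, (17) has probability at most $e^{-c\lambda j}$. Consequently
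$$\mathrm E_M(h)\le e^{-c\lambda j}+2e^{-cn}\le3e^{-c\lambda j}.$$

In both cases (16) is at most $p^{Cj}e^{-c\lambda j}$. Since $\lambda\ge AL$ with $A$ large,
$$\sum_{M\ne M_o}\frac{r(M\mid y)}{r(M_o\mid y)}\le\sum_{j\ge1}p^{(C+1)j}e^{-c\lambda j}\le\frac1p .\qquad∎$$
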